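# Partial Least Squares: the shrinkage patterns of the whole path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Least Squares (PLS) shrinks the least squares estimator along some eigenvectors of the design and expands it along others. For a fixed number of components the possible patterns are known, and they do not depend on the design. We ask which patterns can occur jointly along the whole path of estimators. With $n$ distinct eigenvalues, the joint pattern is an alternating sign matrix of order $n-1$. There are $e^{\Theta(n^2)}$ such matrices, but we prove that on every design the number which occur is $n^{(2+o(1))n}$. We then prove that deciding whether a given pattern occurs on some design is complete for the existential theory of the reals, hence NP-hard. Some patterns force two eigenvalues to be doubly exponentially close. The same results hold for the sign patterns of the eigenvectors of Jacobi matrices.

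**Keywords.** Partial Least Squares, filter factors, orthogonal polynomials, Jacobi matrices, alternating sign matrices, existential theory of the reals.

## 1 Introduction

Partial Least Squares (Wold, 1985) is a standard regression method for numerous or correlated covariates. Like ridge regression, it multiplies each eigen-coordinate of the least squares estimator by a filter factor. Frank and Friedman (1993) observed that the PLS factors can exceed one. Butler and Denham (2000) and Lingjærde and Christophersen (2000) proved that, with $k$ components, the spectrum splits into $k+1$ intervals on which the factors are alternately below and above one (see also Krämer, 2007). Blazère, Loubes and Gamboa (2014) gave an explicit formula for all the factors, through a sequence of discrete orthogonal polynomials. Recently Foschi (2025, Theorem 2.4) proved the converse of the alternation property: for a fixed $k$, every splitting into $k+1$ intervals occurs, whatever the spectrum.

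This settles the question for one value of $k$. But one response produces a whole path of estimators, and so a table of signs with one row for each $k$ and one column for each eigenvalue. Which tables can occur? We have not found this question in the literature.

In this work we show that the answer differs sharply from the answer for one row. We determine the logarithm of the number of tables, to first order, on every design. We also prove that recognizing a table is as hard as solving an arbitrary system of real polynomial inequalities.

Several ideas are borrowed from discrete geometry. Counting configurations through signs of polynomials goes back to Goodman and Pollack (1986) and Alon (1986). Prescribing the order of all intermediate values of a computation, and enclosing exact values by open conditions, come from Mnëv (1988) and Shor (1991). Squares are obtained from inversions as in Abrahamsen et al. (2022), computation with small values is used as in Miltzow and Schmiermann (2024), and repeated squaring as in Goodman et al. (1989). The new step is to carry out such computations inside a single sequence of orthogonal polynomials.

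Section 2 sets out the framework. Section 3 relates the tables to Jacobi matrices and alternating sign matrices. In Section 4 we count the tables, and in Section 5 we study how hard they are to recognize. Section 6 concludes, and the remaining proofs are gathered in Section 7.

## 2 The framework

### 2.1 Notation

For a symmetric matrix $K$, let $N(K,x)$ be the number of its eigenvalues smaller than $x$, with $N=0$ for the empty matrix. Let $K_{[i,j]}$ be the principal submatrix on the indices $i,\dots,j$. It is *leading* if $i=1$ and *trailing* if $j$ is the order of $K$. A *Jacobi matrix* is a real symmetric tridiagonal matrix with negative entries next to the diagonal. We write $V(S)$ for the Vandermonde determinant of a finite set $S\subset\mathbb R$.

### 2.2 The regression model

Let $Y=X\beta^*+\varepsilon$, where $X$ is a fixed $n\times p$ matrix and $n\ge3$. We assume that $XX^T$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$, with orthonormal eigenvectors $u_1,\dots,u_n$. Put $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ and

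$$\mu(\lambda_j)=\lambda_j\,(u_j^TY)^2 .$$

We assume that these masses are positive. Every positive measure on $\Lambda$ arises from some response. For a general design, $n$ should be read below as the number of distinct nonzero eigenvalues.

### 2.3 The PLS method and its shrinkage table

The estimator $\hat\beta_k$ minimizes $\|Y-X\beta\|$ over the span of $X^TY,\dots,(X^TX)^{k-1}X^TY$ (Helland, 1990). Its residual is $\hat Q_k(XX^T)Y$, where $\hat Q_k$ has degree $k$ and $\hat Q_k(0)=1$. The filter factors are $f_j^k=1-\hat Q_k(\lambda_j)$. Our starting point is the following discrete form of Heine's formula.

**Proposition 2.1** (Blazère, Loubes and Gamboa, 2014, Proposition 3.2 and Theorem 4.1). *The polynomials $\hat Q_k$ are orthogonal for $\mu$, and $\hat Q_k$ is a positive multiple of*

$$P_k(x)=\frac{\sum_{S}\mu_S\,V(S)^2\prod_{\lambda\in S}(\lambda-x)}{\sum_{S}\mu_S\,V(S)^2},\qquad \mu_S=\prod_{\lambda\in S}\mu(\lambda),\tag{1}$$

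*where $S$ runs over the subsets of $\Lambda$ with $k$ elements.*

For $k<n$, the numerator of $P_k(\lambda_j)$ is a nonzero polynomial in the masses. So for almost every response none of these values vanishes. We then define the *shrinkage table* by

$$T_{k,j}=\operatorname{sign}(1-f_j^k)=\operatorname{sign}P_k(\lambda_j),\qquad 0\le k\le n-1,\quad 1\le j\le n.$$

Let $\mathcal T(\Lambda)$ be the set of tables which occur on the spectrum $\Lambda$. Under nondegenerate Gaussian noise, these are exactly the tables of positive probability. Let $\mathcal T_n$ be the union of the sets $\mathcal T(\Lambda)$ over all spectra of size $n$.

## 3 A connection between PLS and alternating sign matrices

### 3.1 Link with Jacobi matrices

We use three classical facts (Szegő, 1975; Gantmacher and Krein, 2002).

1. Measures with $n$ atoms, up to a constant factor, correspond bijectively to Jacobi matrices $J$ of order $n$ through $P_k(x)=\det(J_{[1,k]}-xI)$. The atoms are the eigenvalues of $J$. The diagonal entries of $J$, and the squares of its other entries, are continuous rational functions of the atoms and masses.
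2. The zeros of $P_{k-1}$ and $P_k$ strictly interlace. For $k<n$ the zeros of $P_k$ lie in $(\lambda_n,\lambda_1)$, with at most one between two consecutive atoms.
3. If $J\xi=\lambda\xi$ and $\xi_1=1$, then $\xi_{k+1}$ is a positive multiple of $P_k(\lambda)$.

Adding a multiple of $I$ to $J$ does not change its eigenvectors. Hence $\mathcal T_n$ is also the set of sign patterns, without zeros, of the eigenvector matrices of all Jacobi matrices of order $n$.

For $\lambda\in\Lambda$ and $1\le k<n$, let $d_k(\lambda)=1$ if $P_{k-1}(\lambda)P_k(\lambda)<0$, and $d_k(\lambda)=0$ otherwise. Thus $d_k$ records whether the filter factor crosses one at step $k$, and these numbers determine the table. Reading the eigenvector from its two ends gives

$$d_k(\lambda)=N(J_{[1,k]},\lambda)-N(J_{[1,k-1]},\lambda)=N(J_{[k+1,n]},\lambda)-N(J_{[k+2,n]},\lambda).\tag{2}$$

Summing over $k$ shows that the eigenvector of the $r$-th smallest eigenvalue changes sign $r-1$ times.

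### 3.2 Link with alternating sign matrices

A square matrix is an *alternating sign matrix* if the partial sums along each row and column lie in $\{0,1\}$ and end with $1$ (Mills et al., 1983). Let $c_{k,j}=1$ if $T_{k,j}\ne T_{k,j+1}$, and $c_{k,j}=0$ otherwise.

**Proposition 3.1.** *For $T\in\mathcal T_n$, the matrix $E=(c_{k,j}-c_{k-1,j})_{1\le k,j\le n-1}$ is an alternating sign matrix, and it determines $T$.*

For example, equal masses on the spectrum $(4,3,2,1)$ give

$$T=\begin{pmatrix}+&+&+&+\\-&-&+&+\\+&-&-&+\\-&+&-&+\end{pmatrix},\qquad E=\begin{pmatrix}0&1&0\\1&-1&1\\0&1&0\end{pmatrix}.$$

This proposition expresses the constraints which come from interlacing. By Zeilberger (1996), the number of tables that they allow is

$$\prod_{j=0}^{n-2}\frac{(3j+1)!}{(n-1+j)!}=\Big(\frac{3\sqrt3}{4}\Big)^{(1+o(1))n^2}.$$

## 4 The number of shrinkage tables

### 4.1 Main result

**Theorem 4.1.** *Let $\Lambda$ be any spectrum of size $n$. For every integer $b$ with $2\le b\le n/2$, and $m=\lfloor n/b\rfloor$,*

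$$\Big(\frac{m!\,(m-1)!}{4^{m-1}}\Big)^{b-1}\le|\mathcal T(\Lambda)|\le(4en^2)^n .$$

*In particular, uniformly over all spectra,*

$$\log|\mathcal T(\Lambda)|=2n\log n+O(n\log\log n).$$

*Moreover $|\mathcal T_n|\le(2en^3)^{2n}$.*

So the proportion of alternating sign matrices which occur on at least one design tends to zero. The constant $2$ is the same for equally spaced, clustered and rapidly decaying eigenvalues.

### 4.2 Responses with several scales

The lower bound rests on responses for which PLS works through the spectrum one block at a time.

**Proposition 4.2.** *Let $B_1,\dots,B_m$ be a partition of $\Lambda$, and put $H_i=B_1\cup\dots\cup B_{i-1}$. Let $\nu$ be a positive measure on $\Lambda$, and let $p^i_r$ be the polynomials (1) of its restriction to $B_i$. Define*

$$\mu(\lambda)=\delta^i\,\nu(\lambda)\prod_{h\in H_i}(h-\lambda)^{-2}\qquad(\lambda\in B_i).$$

*Then, for $0\le r\le|B_i|$,*

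$$\lim_{\delta\to0}P_{|H_i|+r}(x)=p^i_r(x)\prod_{h\in H_i}(h-x).$$

*Proof.* The terms of lowest order in $\delta$ in (1) come from the sets $S=H_i\cup S'$ with $S'\subset B_i$ and $|S'|=r$. For these sets, $\mu_SV(S)^2$ equals $\nu_{S'}V(S')^2$ times a factor independent of $S'$. ∎

For instance, take blocks of size one, with $\lambda_j$ last. Then $d_k(\lambda_j)=1$ exactly when the $k$-th block lies below $\lambda_j$. So the $n-j$ sign changes of column $j$ can be placed at will, on every design. Each column is therefore as free as each row, and the restrictions in Theorem 4.1 are joint ones.

## 5 Recognizing a shrinkage table

### 5.1 Main results

The class $\exists\mathbb R$ consists of the problems which reduce, in polynomial time, to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP.

**Theorem 5.1.** *Deciding whether a given $n\times n$ array of signs belongs to $\mathcal T_n$ is $\exists\mathbb R$-complete.*

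Hence, unless P = NP, no set of conditions checkable in polynomial time describes the shrinkage tables. The next result shows how strongly $\mathcal T(\Lambda)$ depends on $\Lambda$.

**Theorem 5.2.** *There is a constant $C_0$ with the following property. For every $\ell\ge1$ there is a table $T\in\mathcal T_n$, with $n\le C_0\ell$, which occurs only on spectra satisfying*

$$\min_j(\lambda_j-\lambda_{j+1})\le(8/15)^{2^\ell-1}(\lambda_1-\lambda_n).$$

### 5.2 Arithmetic with small Jacobi matrices

We use two operations. The first is

$$A(x_1,x_2,x_3)=x_2+x_3-x_1,\qquad x_1<\min(x_2,x_3).$$

The second is defined for $x_1<\dots<x_5$. Put $\phi(x)=(x-x_1)/(x_5-x)$, and let $F(x_1,\dots,x_5)$ be the unique $z\in(x_1,x_5)$ such that

$$\phi(z)\,\phi(x_2)\,\phi(x_4)=\phi(x_3).\tag{3}$$

Both operations commute with increasing affine maps. Solving (3) gives

$$F(0,2,5+t,10,20)=15+g(t),\qquad g(t)=\frac{t}{1+2t/15}.\tag{4}$$

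**Proposition 5.3.**

*(a) In a Jacobi matrix of order 2, let $x_1$ be the smallest eigenvalue and $x_2,x_3$ the diagonal entries. Then the largest eigenvalue is $A(x_1,x_2,x_3)$.*

*(b) In a Jacobi matrix $G$ of order 3, let $x_1<x_5$ be the extreme eigenvalues, $x_2<x_4$ the eigenvalues of $G_{[1,2]}$, and $x_3=G_{11}$. Then $G_{33}=F(x_1,\dots,x_5)$.*

*(c) In both cases, every point of the domain comes from a Jacobi matrix, which depends continuously on it.*

*(d) The partial derivatives of $F$ have signs $+,-,+,-,+$ on its whole domain.*

We call the $x_i$ the *arguments* of the matrix, and $A$ or $F$ its *result*. The arguments $(0,2,5,10,20)$ correspond to

$$G_0=\begin{pmatrix}5&-\sqrt{15}&0\\-\sqrt{15}&7&-\sqrt{60}\\0&-\sqrt{60}&15\end{pmatrix}.\tag{5}$$

Its eigenvalues are $0,7,20$. Those of its trailing submatrix of order 2 are $11\pm\sqrt{76}$, which are not integers.

### 5.3 From polynomial inequalities to tables

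A *program* is a list of variables, each either free or defined from earlier ones by $A$ or $F$, together with a strict total order $\prec$ on the variables. Each variable has a nonnegative integer *position*, subject to three rules.

- Positions are nondecreasing along $\prec$.
- In a use of $A$, the positions of the arguments lie in the domain of $A$, and $A$ maps them to the position of the result.
- In a use of $F$, the arguments have positions $C+(0,2,5,10,20)$ and the result has position $C+15$. No variable has position $C+7$, and different uses have different $C$.

The *size* of a program is its number of variables plus its largest position. A *solution* gives the variables real values which satisfy the definitions and increase strictly along $\prec$.

A *circuit* has real inputs, the constant $0$, some outputs, and gates of the two kinds

$$(u,v,w)\mapsto u+v-w,\qquad u\mapsto q(u)=\tfrac{8}{15}u^2 .$$

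Its size is the total number of inputs, gates and outputs.

**Proposition 5.4.** *From a circuit of size $\ell$ one can compute, in polynomial time, a program of size $O(\ell)$ with two free variables $z_0\prec z_1$ and the following properties.*

*(a) If arbitrarily small inputs make all outputs positive, the program has solutions arbitrarily close to the positions.*

*(b) Every solution yields inputs in $(-1,1)$ which make all outputs positive. Each output then equals $(z'-z)/(z_1-z_0)$ for two variables $z\prec z'$.*

The main step is the next one.

**Proposition 5.5.** *From a program of size $L$ one can compute, in polynomial time, an array of signs $T$ of order $n=O(L)$ with the following properties.*

*(a) If the program has solutions arbitrarily close to the positions, then $T\in\mathcal T_n$.*

*(b) If $T\in\mathcal T(\Lambda)$, the program has a solution with values in $[\lambda_n,\lambda_1]$ such that $[z,z']$ contains at least two points of $\Lambda$ whenever $z\prec z'$.*

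*Proof of Theorem 5.1.* The problem is in $\exists\mathbb R$: take as unknowns a Jacobi matrix, its ordered eigenvalues and its eigenvectors, and prescribe the signs.

For hardness we use the theorem of Mnëv (1988) and Shor (1991); see Matoušek (2014) for an exposition. Given signs $\chi_{ijl}\in\{-1,1\}$ for $1\le i<j<l\le r$, it is $\exists\mathbb R$-complete to decide whether there are points $(s_i,t_i)\in\mathbb R^2$ with

$$\chi_{ijl}\big[(s_j-s_i)(t_l-t_i)-(s_l-s_i)(t_j-t_i)\big]>0\qquad\text{for all }i<j<l.\tag{6}$$

Since $q(u+v)-q(u-v)=\frac{32}{15}uv$, a circuit of size $O(r^3)$ computes positive multiples of the left sides. By homogeneity, (6) has arbitrarily small solutions as soon as it has one. Propositions 5.4 and 5.5 now give an array which belongs to $\mathcal T_n$ if and only if (6) is solvable. ∎

*Proof of Theorem 5.2.* Use the circuit with one input $t$ whose output is the $\ell$-th iterate of $q$. The output is positive for every $t\neq0$, so the associated table occurs. If $|t|<1$, the output is at most $(8/15)^{2^\ell-1}$. By parts (b) of the two propositions, any spectrum on which the table occurs has two points at distance at most $(8/15)^{2^\ell-1}(z_1-z_0)$, and $z_1-z_0\le\lambda_1-\lambda_n$. ∎

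## 6 Conclusion

For one number of components, or for one eigenvector, the shrinkage pattern of PLS is restricted only by its number of sign changes. The whole path is far more rigid. Only $n^{(2+o(1))n}$ tables occur on a given design, and the conditions that a table places on the data can encode arbitrary polynomial inequalities.

Two questions remain open. Our bounds on $\log|\mathcal T(\Lambda)|$ differ by a term of order $n\log\log n$. Also, the design is among the unknowns in Theorem 5.1, and we do not know the complexity of the problem when the spectrum is given.

## 7 Proofs

### 7.1 Proof of Proposition 3.1

Let $h_k(\lambda)=N(J_{[1,k]},\lambda)$. Each gap of $\Lambda$ contains at most one zero of $P_k$, so $c_{k,j}=h_k(\lambda_j)-h_k(\lambda_{j+1})$.

The partial sums of column $j$ of $E$ are the numbers $c_{k,j}\in\{0,1\}$. They end with $1$, because $P_{n-1}$ has a zero in every gap.

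By (2), $E_{k,j}=d_k(\lambda_j)-d_k(\lambda_{j+1})$. Since $d_k(\lambda_1)=1$ and $d_k(\lambda_n)=0$, the partial sums of row $k$ are $1-d_k(\lambda_{j+1})\in\{0,1\}$, and they end with $1$.

Finally, $E$ determines the $c_{k,j}$. These determine $T$, whose last column is positive. ∎

### 7.2 Proof of Theorem 4.1

**Upper bounds.** Warren (1968, Theorem 3) proved that $s$ real polynomials of degree at most $d$ in $v\le s$ variables take at most $(4eds/v)^v$ sign patterns without zeros.

We apply this to the $s=n(n-1)$ numerators of $P_k(\lambda_j)$, $1\le k<n$. For fixed $\Lambda$, they have degree less than $n$ in the $n$ masses, which gives $(4en^2)^n$. As polynomials in the $2n$ masses and eigenvalues, they have degree $k(k+1)\le n^2$, which gives $(2en^3)^{2n}$.

**Lower bound.** Split the $bm$ smallest eigenvalues into consecutive groups $\Gamma_1<\dots<\Gamma_b$ of size $m$. We build blocks $B_1,\dots,B_{m-1}$, each with one point in each group.

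At stage $i$, each group has $t=m-i+1\ge2$ unused points. For each $l<b$, choose a set $I_l$ of at least two points, consecutive among the unused points of $\Gamma_l$. There are $\binom t2$ choices for each $l$. Let $x_l=\min I_l$, let $x_b$ be the smallest unused point of $\Gamma_b$, and set $B_i=\{x_1,\dots,x_b\}$. Choose $\theta_l$ strictly between $\max I_l$ and the next larger eigenvalue. Then $x_l<\theta_l<x_{l+1}$.

Put $\omega(x)=\prod_{l\le b}(x_l-x)$ and $\pi(x)=\prod_{l<b}(\theta_l-x)$, and give $x_l$ the mass

$$\nu(x_l)=|\omega'(x_l)\pi(x_l)|^{-1}.$$

By interlacing, the numbers $\omega'(x_l)\pi(x_l)$ all have the same sign. Also $\sum_lR(x_l)/\omega'(x_l)=0$ for every polynomial $R$ of degree at most $b-2$. So $\pi$ is orthogonal to these polynomials, and

$$p^i_{b-1}=\pi,\qquad p^i_b=\omega.$$

This is a discrete form of the theorem of Wendroff (1961).

Put all remaining eigenvalues in a last block $B_m$, with unit masses. Apply Proposition 4.2 with $\delta$ small. Then perturb the masses so that the table has no zero entry, keeping all nonzero signs. At a point $\lambda$ still unused after stage $i$, the ratio $P_{ib}(\lambda)/P_{ib-1}(\lambda)$ has the sign of $\omega(\lambda)/\pi(\lambda)$. For $\lambda\in\Gamma_l$ with $l<b$, this sign is negative exactly when $x_l<\lambda<\theta_l$.

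Hence, among the points of $\Gamma_l$ unused before stage $i$, those with $d_{ib}=1$ form either $I_l$ or the nonempty set $I_l\setminus\{x_l\}$. Given the table and the earlier stages, there are at most two possibilities for each $I_l$. Therefore

$$|\mathcal T(\Lambda)|\ge\prod_{t=2}^m\Big(\frac12\binom t2\Big)^{b-1}=\Big(\frac{m!\,(m-1)!}{4^{m-1}}\Big)^{b-1}.$$

Take $b=\lceil\log n\rceil$. Then $(b-1)m=n-O(n/\log n)$ and $\log m=\log n-\log\log n+O(1)$. By Stirling's formula, the logarithm of the lower bound is $2n\log n-2n\log\log n+O(n)$. ∎

### 7.3 Proof of Proposition 5.3

Part (a) is the trace identity. Conversely, for $x_1<\min(x_2,x_3)$, take the off-diagonal entry $-\sqrt{(x_2-x_1)(x_3-x_1)}$.

For (b), strict interlacing gives $x_1<\dots<x_5$, and $z=G_{33}$ lies in $(x_1,x_5)$. We have

$$\det(xI-G)=(x-z)(x-x_2)(x-x_4)-G_{23}^2\,(x-x_3).\tag{7}$$

Evaluating at $x_1$ and $x_5$ and eliminating $G_{23}^2$ gives (3).

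Conversely, given $x_1<\dots<x_5$, let $z=F(x_1,\dots,x_5)$. Take the diagonal $(x_3,\ x_2+x_4-x_3,\ z)$ and

$$G_{12}^2=(x_3-x_2)(x_4-x_3),\qquad G_{23}^2=\frac{(x_5-z)(x_5-x_2)(x_5-x_4)}{x_5-x_3}.$$

Then $G_{[1,2]}$ has eigenvalues $x_2,x_4$. By (3) and (7), $x_1$ and $x_5$ are eigenvalues of $G$, and by interlacing they are the extreme ones. This proves (c).

For (d), let $\Theta=\log\phi(z)+\log\phi(x_2)+\log\phi(x_4)-\log\phi(x_3)$. Its derivatives in $z,x_2,x_4$ are positive, and its derivative in $x_3$ is negative. Moreover

$$\frac{\partial\Theta}{\partial x_1}<\frac1{x_3-x_1}-\frac1{x_2-x_1}<0,\qquad \frac{\partial\Theta}{\partial x_5}<\frac1{x_5-x_3}-\frac1{x_5-x_4}<0 .$$

Implicit differentiation of $\Theta=0$ gives the stated signs. ∎

### 7.4 Proof of Proposition 5.4

Start with free variables $z_0,z_1$ at positions $0,1$. Define $z_2=A(z_0,z_1,z_1)$ and $z_{2j+2}=A(z_0,z_2,z_{2j})$, going beyond the largest position needed below. An increasing affine map sends solutions to solutions, so we may normalize $z_0=0$ and $z_1=1$. Then $z_{2j}=2j$.

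All other variables have odd positions and are called *registers*. The *content* of a register is its value minus its position. Thus $z_1$ is a register with content $0$. The inputs of the circuit are the contents of free registers at positions $3,5,\dots$. An odd position is *fresh* if it exceeds all odd positions used so far. We use five constructions.

- **Copy.** The variable $A(z_0,u,z_{2j})$, with $j\ge1$, has the same content as the register $u$. So a register can be copied to any fresh position.
- **Linear gate.** Copy $w,u,v$ to fresh positions $h,h+2,h+4$ and apply $A$. The result has position $h+6$ and the required content.
- **The map $g$.** Choose an even $C$ with $C+5$ fresh, and copy a register of content $t$ to a variable $u$ at that position. By (4), $F(z_C,z_{C+2},u,z_{C+10},z_{C+20})$ has position $C+15$ and content $g(t)$. Position $C+7$ is never used.
- **Square gate.** Combine the previous constructions through the identity
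$$g\big(-g(g(t))-g(g(-t))\big)=q(t),$$
which follows from $g(g(t))=t/(1+4t/15)$.
- **Output.** Copy $z_1$ and the output register to variables $z$ and $z'$ at the same fresh position, and prescribe $z\prec z'$.

Apart from these output pairs, all positions are distinct, and they determine $\prec$. Each gate or output adds a bounded number of registers and raises the largest position by a bounded amount. So the size is $O(\ell)$.

All contents tend to zero with the inputs. For small inputs with positive outputs, the values are therefore ordered by $\prec$. This proves (a).

In a normalized solution every operation is evaluated in its domain, so the contents are exactly the values computed by the circuit. Each register lies between the two neighbouring even constants, so its content is in $(-1,1)$. The conditions $z<z'$ say that the outputs are positive. This proves (b). ∎

### 7.5 Proof of Proposition 5.5

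We need two lemmas. The first computes the table of a matrix made of weakly coupled blocks. The second, a form of Sturm comparison, holds for every matrix with a given table, whether or not it is weakly coupled.

Call the eigenvalues of the leading and trailing submatrices of a Jacobi matrix its *marked values*. Those of submatrices other than the matrix itself are *proper*.

**Lemma 7.1.** *Let $K_1,\dots,K_m$ be Jacobi matrices. Assume that no eigenvalue of a block is a marked value of another block, or a proper marked value of its own block. Place the blocks along the diagonal and join consecutive ones by the entry $-\tau$.*

*For small $\tau>0$, the resulting Jacobi matrix has a table without zeros. Let $\lambda$ be an eigenvalue of the block which ends at index $s$. The column of the eigenvalue tending to $\lambda$ is given by the following rule.*

- *If $k<s$, then $d_k=N(K,\lambda)-N(K',\lambda)$. Here $K$ is the leading part, up to index $k$, of the block containing $k$, and $K'$ is $K$ without its last row and column.*
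- *If $k\ge s$, the same formula holds with $K$ the trailing part, from index $k+1$, of the block containing $k+1$. Here $K'$ is $K$ without its first row and column.*

*Proof.* Use the first expression in (2) for $k<s$ and the second for $k\ge s$. At $\tau=0$, the number $\lambda$ is not an eigenvalue of any of the submatrices involved. So their determinants stay nonzero and their counts stay constant for small $\tau$. The contributions of the other blocks cancel in the differences. ∎

**Lemma 7.2.** *Let $J$ be a Jacobi matrix of order $n$ whose table has no zeros. Let $2\le i\le j\le n-1$, and let $\theta_1<\theta_2<\dots$ be the eigenvalues of $J_{[i,j]}$. For an eigenvalue $\lambda$ of $J$, put $D=d_{i-1}(\lambda)+\dots+d_j(\lambda)$. Then*

$$\theta_{D-1}\le\lambda\le\theta_{D+1},$$

*where an inequality is omitted if its index is out of range.*

*Proof.* Let $\xi$ be the eigenvector. Its restriction to $[i,j]$ is an eigenvector, for $\lambda$, of the Jacobi matrix

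$$\tilde J=J_{[i,j]}+\alpha\,e_ie_i^T+\beta\,e_je_j^T,\qquad \alpha=J_{i,i-1}\frac{\xi_{i-1}}{\xi_i},\quad \beta=J_{j,j+1}\frac{\xi_{j+1}}{\xi_j}.$$

Exactly $a=d_{i-1}(\lambda)+d_j(\lambda)$ of the numbers $\alpha,\beta$ are positive, and $2-a$ are negative. The restricted vector changes sign $D-a$ times, so $\lambda=\tilde\theta_{D-a+1}$, where the $\tilde\theta_r$ are the increasing eigenvalues of $\tilde J$. Weyl's inequalities give $\theta_{r-(2-a)}\le\tilde\theta_r\le\theta_{r+a}$. Take $r=D-a+1$. ∎

**Step 1. A list of small matrices and a prescribed order.**

To each free variable $z$ attach an unknown matrix of order 1, whose entry is called both $z^-$ and $z^+$. To each defined variable $z$ attach two unknown Jacobi matrices $G_z^-$ and $G_z^+$, of order 2 for $A$ and order 3 for $F$. Their results are called $z^-$ and $z^+$.

The *tracked values* of one of these matrices are of two kinds.

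- The *leading* ones are the eigenvalues of all its leading submatrices. There are 1, 3 or 6 of them.
- In orders 2 and 3 there is one *trailing* tracked value, the last diagonal entry.

So in orders 2 and 3 the tracked values are the arguments, the result and, in order 3, the middle eigenvalue. Each tracked value receives the position of the variable it stands for, and a middle eigenvalue receives $C+7$. The leading tracked values of one matrix have distinct positions. The only untracked marked values are the eigenvalues of the trailing submatrix of order 2 in a matrix of order 3.

We now prescribe a total order on all tracked values. The *cluster* of a variable $u$ starts as $u^-<u^+$, or as a single value if $u$ is free. Go through the defined variables $z$ in the order of the list, and through their argument slots from first to last. A slot filled by $u$ gives one argument of $G_z^+$ and one of $G_z^-$. If the operation increases with this slot, put the former above and the latter below everything already in the cluster of $u$. Otherwise do the reverse.

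Order the clusters by $\prec$. Finally, insert each pair of middle eigenvalues according to its position, with that of $G_z^-$ first.

**Step 2. Matrices in the prescribed order give a solution.**

Suppose that we have matrices whose tracked values are in this order. Give each free variable the value of its entry. We show by induction along the list that each variable is well defined and satisfies

$$z^-\le z\le z^+.\tag{8}$$

Assume (8) for the arguments of $z$. Since the clusters are ordered by $\prec$, these arguments lie in the domain of the operation. The arguments of $G_z^\pm$ also lie in this domain, which is convex.

By (8) and the order within clusters, each argument of $G_z^+$ differs from the true argument in the direction which increases the operation. The opposite holds for $G_z^-$. Proposition 5.3 then gives $z^-<z<z^+$.

By (8), the values increase along $\prec$. So they form a solution.

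**Step 3. A solution near the positions gives matrices in the prescribed order.**

Take a solution close to the positions, and use its free values as the entries of the matrices of order 1. Let $z$ be a defined variable, the $i$-th in the list, and put $\delta_i=\delta^{L+1-i}$. Obtain the arguments of $G_z^+$ by moving each true argument in the direction which increases the operation. Move slot 3 by $5\delta_i$ and the other slots by $\delta_i$. For $G_z^-$ make the opposite moves. These matrices exist for small $\delta$, by Proposition 5.3(c).

We have $z^-<z<z^+$ and $z^\pm-z=O(\delta_i)$, while $\delta_i/\delta_{i+1}\to0$ as $\delta\to0$. A variable can fill two slots of one operation only as slots 2 and 3 of $A$, and these are moved by different amounts. So, for small $\delta$, each cluster has the prescribed order, and the clusters are ordered by $\prec$.

The middle eigenvalue in order 3 equals $F+x_2+x_4-x_1-x_5$, by the trace. It is close to $C+7$. By (4), $\partial F/\partial x_3>0.9$ near the positions. Hence the moves defining $G_z^+$ raise the middle eigenvalue by at least $4.5\delta_i-4\delta_i>0$, and those defining $G_z^-$ lower it. The whole prescribed order therefore holds.

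**Step 4. Construction of the array $T$.**

For each tracked value $\theta$ introduce three new symbols, placed consecutively in the order as

$$\theta_{\rm lo}<\theta<\theta_*<\theta_{\rm hi}.$$

We call $\theta_{\rm lo}$ and $\theta_{\rm hi}$ the *probes* of $\theta$. The new symbols receive the position of $\theta$.

To each matrix $G$ of Step 1 attach a *spacer* $K_G$. It is the Jacobi matrix of a measure whose atoms are the $\theta_*$, for the leading tracked values $\theta$ of $G$. Its masses are fixed positive integers, chosen so that no proper marked value of $K_G$ is an integer when the atoms sit at their positions.

Such masses can be found in polynomial time. We need $\det(K-xI)\neq0$ for each proper leading or trailing submatrix $K$ of $K_G$ and each integer $x\in[0,L]$. These are $O(L)$ rational functions of bounded degree in at most six masses. None vanishes identically. For leading submatrices this follows from (1), and for trailing ones it follows by reversing the matrix, which preserves its spectrum. So the product of their numerators is nonzero at some point of a grid of side $O(L)$, which we search.

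Arrange the blocks in the following sequence.

1. The probes of all trailing tracked values, each as a block of order 1.
2. For each matrix $G$: the spacer $K_G$, then $G$, then the block $(\theta_*)$ if $G$ has a trailing tracked value $\theta$.
3. The probes of all leading tracked values, each as a block of order 1.

The total order is $n=O(L)$. Every eigenvalue of a block is one of our ordered symbols, and this fixes the order of the columns.

Every marked value of a block is either such a symbol or has a non-integer *nominal value*. For a spacer, this is its value when the atoms sit at their positions. For a matrix of order 3 it is $C+11\pm\sqrt{76}$, by (5). We compare such a marked value with a symbol by comparing its nominal value with the position of the symbol. This can be done exactly in polynomial time, by Sturm sequences.

All the counts in Lemma 7.1 are now specified. Let $T$ be the array given by the rule of that lemma. It is defined whether or not the program has a solution.

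**Step 5. Proof of (a).**

Take a solution close to the positions, and the matrices of Step 3. Put

$$\theta_{\rm lo}=\theta-2\eta,\qquad \theta_*=\theta+\eta,\qquad \theta_{\rm hi}=\theta+2\eta,$$

with $\eta>0$ small. Then all symbols have the prescribed order, and they are as close to their positions as we wish. By continuity, the remaining marked values are close to their nominal values. So the assumption of Lemma 7.1 holds, and all comparisons are those of Step 4. For small $\tau$, the coupled matrix has table $T$.

**Step 6. Proof of (b).**

Let $J$ be any Jacobi matrix with spectrum $\Lambda$ and table $T$. Define each matrix $G$ as the submatrix of $J$ on the indices allotted to it in Step 4. Each probe labels a column of $T$, so it now denotes a point of $\Lambda$. We claim that every tracked value satisfies

$$\theta_{\rm lo}\le\theta\le\theta_{\rm hi}.\tag{9}$$

Suppose first that $\theta$ is leading, say the $r$-th smallest eigenvalue of the leading submatrix $J_{[i,j]}$ of $G$. Its probes come after $G$, so the entries $d_{i-1},\dots,d_j$ of their columns were defined by the first rule of Lemma 7.1. The sum $d_i+\dots+d_j$ telescopes to $r-1$ for $\theta_{\rm lo}$, and to $r$ for $\theta_{\rm hi}$.

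The index $i-1$ is the last index of $K_G$. Let $\theta_*$ be the $a$-th smallest atom of this spacer. In the rule, the count for $K_G$ is $a-1$ at $\theta_{\rm lo}$ and $a$ at $\theta_{\rm hi}$. The count for $K_G$ without its last row and column is $a-1$ at both probes, by strict interlacing at the nominal values. So $d_{i-1}$ equals $0$ at $\theta_{\rm lo}$ and $1$ at $\theta_{\rm hi}$.

Thus $D=r-1$ at $\theta_{\rm lo}$ and $D=r+1$ at $\theta_{\rm hi}$. Lemma 7.2 gives (9).

Suppose now that $\theta=J_{jj}$ is trailing. Its probes come before $G$, so the second rule applies. It defines $d_{j-1}$ by comparing the probe with the symbol $\theta$, and $d_j$ by comparing it with $\theta_*$. Hence $d_{j-1}+d_j$ equals $0$ at $\theta_{\rm lo}$ and $2$ at $\theta_{\rm hi}$. Lemma 7.2 with $i=j$ gives (9).

By the order of the columns, the intervals $[\theta_{\rm lo},\theta_{\rm hi}]$ are disjoint and arranged in the prescribed order. So the tracked values have the prescribed order, and Step 2 gives a solution. By (8) and (9), its values lie in $[\lambda_n,\lambda_1]$. If $z\prec z'$, then

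$$z\le z^+\le(z^+)_{\rm hi}<(z'^-)_{\rm lo}\le z'^-\le z',$$

and the two middle terms belong to $\Lambda$. ∎
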